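\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\1}{\mathbf{1}}
\newtheorem{thrm}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lmm}{Lemma}

\begin{document}

\title{Asymptotic normality of recursive regression estimators with a mixing design: the exact joint mixing rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Amiri's central limit theorem for recursive kernel regression estimators assumes strong mixing of the design alone. We show that this is not enough, and we find exactly which mixing rate must be added. Let $h_n^d\sim cn^{-a}$ with $0<a<1$. Besides the usual regularity conditions, suppose that the response has an exponential moment of order $\theta$, and that the design has bounded pair densities and mixing coefficients $O(k^{-\rho})$ with $\rho>\min\{2,(1-a)/a\}$. The estimators then have the same normal limit as for independent data, provided the joint mixing coefficients of design and response are
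$$o\left(k^{-\frac{1-a}{1+a}}(\ln k)^{-\frac{2}{\theta(1+a)}}\right).$$
Here $o$ cannot be replaced by $O$, even if the design and the responses are each i.i.d. For kernels bounded away from zero near the origin, the bound on $\rho$ is also optimal. When $h_n=n^{-1/(d+4)}$, the two critical exponents are $\min(2,4/d)$ for the design and $2/(d+2)$ for the pair.
\end{abstract}

\section{Introduction}

We study the limit law of kernel regression estimators that are updated one observation at a time, when the observations $(X_i,Y_i)$ are dependent and $X_i\in\R^d$. The two classical estimators of this kind are due to Ahmad and Lin \cite{AL} and to Devroye and Wagner \cite{DW}. They are the endpoints $\ell=0$ and $\ell=1$ of a family $r_n^\ell$ defined by Amiri \cite{Am1}. Roussas and Tran \cite{RT} proved asymptotic normality for $\ell=1$ when the sequence of pairs is strongly mixing.

Amiri \cite{Am2} states a central limit theorem for the whole family. Its only mixing hypothesis concerns the design: $\alpha_X(k)=O(k^{-\rho})$ with $\rho>\max\{2,(d+2)/2\}$. The responses are restricted only through the laws of one and of two observations. Such a statement would be useful, because the design is observed, and sometimes chosen, whereas the errors are not. However, the proof applies the coefficients $\alpha_X$ to functions of the pairs. This raises the question of how much mixing the pairs need once the design is well behaved.

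Central limit theorems for kernel estimators under strong mixing usually involve a single sequence of coefficients, with a polynomial exponent larger than $2$. For regression see Robinson \cite{Rob} and, recently, Schafgans and Zinde-Walsh \cite{SZ}. For densities, Bosq, Merlev\`ede and Peligrad \cite{BMP} and El Machkouri \cite{EM} work under $\sum_k k\alpha(k)<\infty$. Johannes and Subba Rao \cite{JS} bound the mean square error under slower mixing. It is also known that a random design can hide long memory in the errors if the bandwidth is small enough. This is the smoothing dichotomy studied by Cs\"org\H{o} and Mielniczuk \cite{CM}, Mielniczuk and Wu \cite{MW} and Kulik and Lorek \cite{KL}. Those results use a specific model for the errors, or their independence from the design, and their dividing line is given by a variance computation.

We impose no such model. For $h_n^d\sim cn^{-a}$, under the regularity and moment assumptions of \cite{Am2}, we give a necessary and sufficient condition on the joint mixing rate. The critical exponent is $(1-a)/(1+a)$. It is positive, so the theorem of \cite{Am2} is false as printed. It is also less than $1$, so the joint coefficients need not be summable. At the same time the design exponent can be lowered to $\min\{2,(1-a)/a\}$ and, for the usual kernels, no further. At the bandwidth $n^{-1/(d+4)}$ both exponents tend to zero as $d$ grows, whereas the exponent in \cite{Am2} tends to infinity.

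Close to the critical rate, the normalized variance of the estimator can tend to infinity while the central limit theorem holds. We therefore work with characteristic functions, through a dyadic refinement of the inequality of Volkonskii and Rozanov \cite{VR}. It uses Rio's covariance inequality \cite{Rio1} and a telescoping in the spirit of \cite{Rio2}. We apply it first to the design and then to the pairs. The counterexamples are built from rare long episodes, an idea that goes back to Davydov \cite{Dav}; see also Taqqu and Levy \cite{TL} and Doukhan, Massart and Rio \cite{DMR}. In the main example the episodes alter only the way in which $X_i$ and $Y_i$ are coupled, so they cannot be seen in either sequence alone.

Section 2 contains the assumptions, the results and four lemmas. The results are proved in Section 3.

\section{Sequential regression estimation with two mixing rates}

\subsection{Notation and assumptions}

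Let $Z_i=(X_i,Y_i)$, $i\ge1$, be identically distributed in $\R^d\times\R^{d'}$, and let $f$ be the density of $X_1$. For a real Borel function $m$ put
$$r(u)=\E(m(Y_1)\mid X_1=u),\qquad V(u)=\Var(m(Y_1)\mid X_1=u),\qquad \varphi=rf.$$
Fix $x\in\R^d$ and $\ell\in[0,1]$, and write
$$K_i=K\left(\frac{x-X_i}{h_i}\right),\qquad w_i=\left(\frac{h_n}{h_i}\right)^{d\ell},\qquad D_n=\sum_{i=1}^nw_iK_i .$$
The estimator of \cite{Am1,Am2} and its natural centring are
$$r_n^\ell(x)=\frac1{D_n}\sum_{i=1}^nw_iK_i\,m(Y_i),\qquad
\bar r_n=\frac1{\E D_n}\sum_{i=1}^nw_i\,\E[K_i\,m(Y_i)],$$
with $0/0=0$. The factor $h_n^{d\ell}$ cancels, so $r_n^\ell(x)$ is a ratio of two running sums.

The joint strong mixing coefficients are
$$\alpha(k)=\sup_{j}\ \sup\big\{|P(A\cap B)-P(A)P(B)|:\ A\in\sigma(Z_i,\,i\le j),\ B\in\sigma(Z_i,\,i\ge j+k)\big\}.$$
We use this formula for all real $k>0$. The coefficients $\alpha_X(k)\le\alpha(k)$ are defined in the same way from $(X_i)$. The letters $c$ and $C$ denote positive constants that may change from line to line.

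\medskip\noindent\textbf{\underline{Assumption H1.}}
\begin{description}
\item[(i)] $K$ is a bounded symmetric probability density on $\R^d$;
\item[(ii)] $\|v\|^dK(v)\to0$ as $\|v\|\to\infty$, and $\int\|v\|^2K(v)\,dv<\infty$.
\end{description}

\noindent\textbf{\underline{Assumption H2.}} The sequence $h_n$ is nonincreasing and $h_n\sim c_0n^{-\nu}$, where $c_0>0$ and $a:=\nu d\in(0,1)$.

\medskip\noindent\textbf{\underline{Assumption H3.}}
\begin{description}
\item[(i)] $f$ is bounded, $f(x)>0$, and $f$ and $\varphi$ are twice differentiable with bounded second derivatives;
\item[(ii)] the vectors $(X_i,X_j)$, $i\ne j$, have densities bounded by a common constant.
\end{description}

\noindent\textbf{\underline{Assumption H4.}} For a given $\theta\in(0,\infty]$,
\begin{description}
\item[(i)] $(V+r^2)f$ is continuous and positive at $x$;
\item[(ii)] $\E\exp(\lambda|m(Y_1)|^\theta)<\infty$ for some $\lambda>0$. When $\theta=\infty$, this means that $m(Y_1)$ is bounded, and we set $1/\theta=0$.
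\end{description}

These are the regularity assumptions of \cite{Am2}, restricted to polynomial bandwidths and without any mixing condition. That paper also requires $\nu<1/(d+2)$. It further requires that $(Z_i,Z_j)$ have a density whose absolute difference from the product density, integrated over the two responses, is uniformly bounded. We need neither condition. The second holds in all our examples, since the densities exist and the integral is at most $f_{(X_i,X_j)}+f\otimes f$.

From H1 and H3 we get
\begin{equation}\label{mom}
\E K_i\le Ch_i^d,\qquad \E K_iK_j\le Ch_i^dh_j^d\quad(i\ne j).
\end{equation}

\subsection{Main results}

Define the critical exponents and the critical sequence by
$$\rho_*=\min\left(2,\frac{1-a}{a}\right),\qquad \kappa_*=\frac{1-a}{1+a},\qquad
\alpha_*(k)=k^{-\kappa_*}\big(\ln(ek)\big)^{-\frac{2}{\theta(1+a)}}.$$
The convergence under study is
\begin{equation}\label{clt}
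\sqrt{nh_n^d}\,\big[r_n^\ell(x)-\bar r_n\big]\stackrel{\mathcal L}{\longrightarrow}
\mathcal N\left(0,\ \frac{(1-a(1-\ell))^2}{1-a(1-2\ell)}\,\frac{V(x)}{f(x)}\int K^2\right).
\end{equation}
The variance is that of \cite{Am2}, and the bias term of that paper can be written as
$$B_n=\frac{h_n^2}{2f(x)}\,\frac{1-a(1-\ell)}{1-a(1-\ell)-2\nu}\sum_{p,q=1}^d\big(\partial_p\partial_q\varphi-r\,\partial_p\partial_qf\big)(x)\int v_pv_qK(v)\,dv .$$

\begin{thrm}\label{suff}
Assume H1--H4 and
\begin{equation}\label{mix}
\alpha_X(k)=O(k^{-\rho})\ \text{ for some }\rho>\rho_*,\qquad \alpha(k)=o(\alpha_*(k)).
\end{equation}
Then \eqref{clt} holds for every $\ell\in[0,1]$. If $1/(d+4)\le\nu<1/(d+2)$, one may replace $\bar r_n$ by $r(x)+B_n$.
\end{thrm}

In the examples below, $d'=1$ and $m(y)=y$. The first one shows that the condition on $\alpha$ is exact, however fast the design mixes.

\begin{thrm}\label{joint}
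Assume H1 and H2, and let $\theta\in(0,\infty]$. There is a strictly stationary process satisfying H3 and H4, with $r\equiv0$, such that:
\begin{description}
\item[(a)] the sequence $(X_i)$ is i.i.d., and the sequence $(Y_i)$ is i.i.d.;
\item[(b)] $\alpha(k)=O(\alpha_*(k))$;
\item[(c)] for some $c>0$, all $\ell\in[0,1]$, all $t\ge1$ and all real sequences $(z_n)$,
$$\liminf_{n\to\infty}P\left(\sqrt{nh_n^d}\,|r_n^\ell(x)-z_n|\ge t\right)\ge c\,t^{-2/(1+a)}.$$
\end{description}
More generally, let $\bar\alpha$ be any positive nonincreasing sequence that is not $o(\alpha_*)$. Then the same statement holds with $\bar\alpha$ in (b) and with $\limsup$ in (c).
\end{thrm}

Since $2/(1+a)<2$, property (c) rules out convergence to any law with finite variance. For $\nu<1/(d+2)$ this process satisfies every hypothesis of \cite[Theorem 1]{Am2}, so it is a counterexample to that statement.

\begin{thrm}\label{design}
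Assume H1 and H2, and let $K$ be bounded away from zero near the origin. There is a strictly stationary process with bounded responses, satisfying H3, H4 and $\alpha(k)=O(k^{-\rho_*})$, for which \eqref{clt} fails for every $\ell\in[0,1]$.
\end{thrm}

Together, the three theorems give the following characterization.

\begin{coro}\label{cor}
Assume H1 and H2, and fix $\theta\in(0,\infty]$ and $\ell\in[0,1]$. Consider the processes that satisfy H3, H4 and $\alpha_X(k)=O(k^{-\rho})$.
\begin{description}
\item[(a)] Let $\rho>\rho_*$, and let $\bar\alpha$ be positive and nonincreasing. Then \eqref{clt} holds for all such processes with $\alpha(k)=O(\bar\alpha(k))$ if and only if $\bar\alpha(k)=o(\alpha_*(k))$.
\item[(b)] Let $K$ be bounded away from zero near the origin, and let $0<\kappa\le\rho$. Then \eqref{clt} holds for all such processes with $\alpha(k)=O(k^{-\kappa})$ if and only if $\rho>\rho_*$ and $\kappa>\kappa_*$.
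\end{description}
\end{coro}

The restriction $\kappa\le\rho$ loses nothing, because $\alpha_X\le\alpha$. For $\nu=1/(d+4)$, the condition in (b) reads
$$\rho>\min\left(2,\frac4d\right)\qquad\text{and}\qquad\kappa>\frac2{d+2}.$$
A surplus in one exponent cannot make up for a deficit in the other. Neither threshold depends on $\ell$, so the smaller variance obtained with small $\ell$ costs nothing in terms of mixing. If the hypothesis of \cite{Am2} is read as a condition on the pairs, then the case $\kappa=\rho$ shows that the optimal exponent is $\rho_*$ rather than $\max\{2,(d+2)/2\}$.

Below $\kappa_*$ the obstruction is not specific to kernel estimators. Indeed, $\kappa<\kappa_*$ is equivalent to $\kappa/(1+\kappa)<(1-a)/2$, and the next bound then prevents any estimator from attaining the rate $\sqrt{nh_n^d}$ uniformly.

\begin{prop}\label{minimax}
Let $\kappa>0$ and $n\ge1$, and let $\hat r$ be any measurable function of $Z_1,\dots,Z_n$. There is a strictly stationary process with i.i.d.\ Gaussian design, $|Y_i|\le1$, constant $r$ and $V$, and $\alpha(k)\le k^{-\kappa}$ for all $k\ge1$, such that
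$$P\left(|\hat r-r(x)|\ge n^{-\kappa/(1+\kappa)}/64\right)\ge1/3 .$$
\end{prop}

The proofs use the sequences
$$T_n=n^{(1-a)/2}\asymp\sqrt{nh_n^d},\qquad b_n=(\ln n)^{1/\theta},\qquad M_n=\frac{n^aT_n}{b_n}=\frac{n^{(1+a)/2}}{b_n}.$$
Since $1+\kappa_*=2/(1+a)$,
\begin{equation}\label{crit}
n\,\alpha_*(M_n)/M_n\asymp1 .
\end{equation}
This relation explains the threshold. Suppose that, over a stretch of $M_n$ observations, the responses near $x$ have size $b_n$ and a common sign. The estimator then moves by about one standard error. The mixing rate leaves room for about $n\alpha(M_n)/M_n$ such stretches in the sample.

\medskip
Four lemmas are needed. We recall Rio's inequality \cite[Theorem 1.1]{Rio1}. If two bounded real variables $\xi,\xi'$ generate $\sigma$-fields whose strong mixing coefficient is at most $\alpha$, then
$$|\Cov(\xi,\xi')|\le4\int_0^\alpha Q_\xi(u) Q_{\xi'}(u)\,du,\qquad Q_\xi(u)=\inf\{t\ge0:P(|\xi|>t)\le u\}.$$
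For complex variables we put $\Cov(\xi,\xi')=\E\xi\xi'-\E\xi\,\E\xi'$. If $|\xi|,|\xi'|\le W$, then separating real and imaginary parts gives, for every $\tau\ge0$,
\begin{equation}\label{rio}
|\Cov(\xi,\xi')|\le16\int_0^\alpha Q_W^2(u)\,du\le16\big(\tau^2\alpha+\E[W^2;W>\tau]\big).
\end{equation}
Let $\mathbb D=\{1,2,4,\dots\}$.

\begin{lmm}\label{dyadic}
For $1\le i\le2^J$, let $\zeta_i$ be a real function of $Z_i$. For $L\in\mathbb D$ and a multiple $j$ of $L$ with $0<j<2^J$, put
$$U^-=\min\Big(1,\sum_{j-L<i\le j}|\zeta_i|\Big),\quad U^+=\min\Big(1,\sum_{j<i\le j+L}|\zeta_i|\Big),\quad W=\max(U^-,U^+).$$
Let $\Delta(j,L)$ be the smaller of
\begin{equation}\label{two}
\E U^-U^++\E U^-\,\E U^+\qquad\text{and}\qquad\inf_{\tau\ge0}\big\{\tau^2\alpha(L/2)+\E[W^2;W>\tau]\big\}.
\end{equation}
Then, with an absolute constant $C$,
$$\Big|\E e^{\ii\sum_i\zeta_i}-\prod_i\E e^{\ii\zeta_i}\Big|\le C\sum_{(j,L)}\Delta(j,L).$$
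If each $\zeta_i$ is a function of $X_i$, then $\alpha$ may be replaced by $\alpha_X$.
\end{lmm}

\begin{proof}
For an interval $I$, let $S(I)=\sum_{i\in I}\zeta_i$ and $\delta(I)=|\E e^{\ii S(I)}-\prod_{i\in I}\E e^{\ii\zeta_i}|$. If $I'$ and $I''$ are the two halves of $I$, then
$$\delta(I)\le\delta(I')+\delta(I'')+\big|\Cov(e^{\ii S(I')},e^{\ii S(I'')})\big| .$$
Iterate this inequality from $(0,2^J]$ down to single points. Each $j$ with $0<j<2^J$ occurs once as a splitting point, for the interval $(j-\Lambda,j+\Lambda]$, where $\Lambda$ is the largest element of $\mathbb D$ dividing $j$.

Fix $j$. For $0\le L\le\Lambda$ put
$$F_L=e^{\ii S((j-\Lambda,\,j-L])},\quad G_L=e^{\ii S((j+L,\,j+\Lambda])},\quad\Gamma_L=\Cov(F_0-F_L,\,G_0-G_L).$$
Then $\Gamma_0=0$. Since $F_\Lambda=G_\Lambda=1$, the covariance attached to $j$ is $\Gamma_\Lambda$. For $L\in\mathbb D$ with $L\le\Lambda$, and $L'=\lfloor L/2\rfloor$,
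$$\Gamma_L-\Gamma_{L'}=\Cov(F_{L'}-F_L,\,G_0-G_L)+\Cov(F_0-F_{L'},\,G_{L'}-G_L).$$
In each of these two covariances, the first argument is bounded by $2U^-$ and the second by $2U^+$. Moreover, the two arguments depend on a past and a future at distance at least $L'+1>L/2$. The trivial bound and \eqref{rio} therefore give $|\Gamma_L-\Gamma_{L'}|\le C\Delta(j,L)$. Summing over $L$ and $j$ completes the proof.
\end{proof}

The next lemma concerns the design only. It bounds the contribution of stretches in which the design visits the neighbourhood of $x$ unusually often.

\begin{lmm}\label{tail}
Assume H1--H3 and $\alpha_X(k)=O(k^{-\rho})$ with $\rho>\rho_*$. For every sufficiently small $\varepsilon>0$ there are constants $C_1,C$ with the following property. If $L\in\mathbb D$, $j\ge2L$, and
$$H=\sum_{j-L<i\le j+L}K_i,\qquad s_0=C_1Lj^{-a}+j^\varepsilon,$$
then
$$\E\big[\min(1,H/T_j)^2;\,H>s_0\big]\le CLj^{-1-\varepsilon}\ln j .$$
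\end{lmm}

\begin{proof}
Put $p=j^{-a}$. All the indices in $H$ satisfy $h_i^d\le Cp$. By \eqref{mom} we can choose $C_1\ge1$ such that $2\E H\le C_1Lp$. Let $H^*$ be the corresponding sum of independent copies of the $K_i$.

Let $s>0$ and $|t|\le2$. Apply Lemma \ref{dyadic}, with $\alpha_X$, to the $2L$ variables $tK_i/s$. At a scale $l\in\mathbb D$ there are at most $2L/l$ terms. By \eqref{mom} and the first bound in \eqref{two}, each is at most $C(lp/s)^2$. Since $K$ is bounded, the second bound with $\tau=\min(1,Cl/s)\ge W$ shows that each is also at most $C\min(1,l/s)^2l^{-\rho}$.

Let $q=j^{a-\varepsilon}$. The scales $l\le q$ contribute at most $CLp^2qs^{-2}=CLp\,s^{-2}j^{-\varepsilon}$. For the scales $l>q$, at least one of the following cases applies.
\begin{itemize}
\item If $\rho>2$, they contribute at most $CLs^{-2}q^{1-\rho}$. This is at most $CLp\,s^{-2}j^{-\varepsilon}$ when $(a-\varepsilon)(\rho-1)\ge a+\varepsilon$.
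\item If $\rho>(1-a)/a$, they contribute at most $CLq^{-1-\rho}$. This is at most $CLj^{-1-\varepsilon}$ when $(a-\varepsilon)(1+\rho)\ge1+\varepsilon$.
\end{itemize}
In each case the stated inequality holds for small $\varepsilon$. Hence
\begin{equation}\label{cfH}
\sup_{|t|\le2}\big|\E e^{\ii tH/s}-\E e^{\ii tH^*/s}\big|\le CLj^{-\varepsilon}\big(ps^{-2}+j^{-1}\big).
\end{equation}

Consider the function
$$\psi(u)=\int_0^1(1-\cos tu)^2\,dt=\int_0^1\Big(\frac32-2\cos tu+\frac12\cos2tu\Big)dt .$$
It satisfies $0\le\psi(u)\le u^4$ and $\inf_{|u|\ge1/2}\psi(u)>0$. Let $s\ge s_0$. Then $s\ge1+Lp$ and $s\ge j^\varepsilon$, so independence gives
$$\E\psi\Big(\frac{H^*-\E H}{s}\Big)\le C\,\frac{Lp+(Lp)^2}{s^4}\le CLp\,s^{-2}j^{-\varepsilon}.$$
Also, $H>s$ implies $H-\E H\ge s/2$. Using \eqref{cfH} in the second expression for $\psi$, we obtain
$$P(H>s)\le C\,\E\psi\Big(\frac{H-\E H}{s}\Big)\le CLj^{-\varepsilon}\big(ps^{-2}+j^{-1}\big),\qquad s\ge s_0 .$$
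Finally $s_0\ge1$ and $T_j^2=jp$, so the expectation in the lemma equals
$$T_j^{-2}\int_0^{T_j}2s\,P\big(H>\max(s,s_0)\big)\,ds\le CLj^{-1-\varepsilon}(1+\ln T_j).\qedhere$$
\end{proof}

\begin{lmm}\label{factor}
Assume H1--H3 and \eqref{mix}. For $1\le i\le n$, let $\zeta_{n,i}$ be a real function of $Z_i$ with $|\zeta_{n,i}|\le C_0b_nK_i/T_n$, where $C_0$ is a constant. Then
$$\E e^{\ii\sum_{i\le n}\zeta_{n,i}}-\prod_{i\le n}\E e^{\ii\zeta_{n,i}}\longrightarrow0 .$$
\end{lmm}

\begin{proof}
Let $n_0=\lfloor T_n^{1/2}\rfloor$. Since $\sum_{i\le n_0}|\zeta_{n,i}|\le Cb_nn_0/T_n\to0$, we may suppose that $\zeta_{n,i}=0$ for $i\le n_0$. Add zeros up to the first power of two that is at least $n$, and apply Lemma \ref{dyadic}. Only terms with $n_0<j<2n$ remain. Taking $\tau=1$, the terms with $j=L$ contribute at most $\sum_{L\in\mathbb D,\,L>n_0}\alpha(L/2)\to0$.

Now let $j\ge2L$. Take $\varepsilon$, $H$ and $s_0$ from Lemma \ref{tail}, with $\varepsilon$ so small that $4\varepsilon\le(a-\varepsilon)\kappa_*$. Note that $T_j\le2T_n$.

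If $L\le j^{a-\varepsilon}$, then \eqref{mom} and the first bound in \eqref{two} give
$$\Delta(j,L)\le Cb_n^2L^2j^{-2a}T_j^{-2}\le Cb_n^2Lj^{-1-\varepsilon}.$$

If $L>j^{a-\varepsilon}$, we use the second bound with $\tau=\min(1,C_0b_ns_0/T_n)$. We have
$$W\le\min(1,C_0b_nH/T_n)\le Cb_n\min(1,H/T_j).$$
In particular $W>\tau$ implies $H>s_0$, and Lemma \ref{tail} gives $\E[W^2;W>\tau]\le Cb_n^2Lj^{-1-\varepsilon}\ln j$. Next,
$$\tau^2\le C\min\Big\{1,\frac L{M_n}\Big(\frac nj\Big)^a\Big\}^2+Cb_n^2\,j^{2\varepsilon+a-1}.$$
Because $\alpha(L/2)\le CL^{-\kappa_*}\le CLj^{-(a-\varepsilon)(1+\kappa_*)}$, our choice of $\varepsilon$ gives $j^{2\varepsilon+a-1}\alpha(L/2)\le CLj^{-1-\varepsilon}$.

In both cases, therefore,
\begin{equation}\label{term}
\Delta(j,L)\le Cb_n^2Lj^{-1-\varepsilon}\ln j+C\alpha(L/2)\min\Big\{1,\frac L{M_n}\Big(\frac nj\Big)^a\Big\}^2 .
\end{equation}
There are $O(\ln n)$ values of $L$, and for each of them $\sum_jL/j=O(\ln n)$. So the first terms in \eqref{term} add up to $O(b_n^2n_0^{-\varepsilon}\ln^3n)=o(1)$.

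For the second terms, observe that $1+\kappa_*=2/(1+a)<\min(2,1/a)$. Choose $\kappa'$ and $\gamma$ with
$$1+\kappa_*<1+\kappa'<\gamma<\min(2,1/a).$$
We have $\min(1,u)^2\le\min(1,u^\gamma)$. Since $a\gamma<1$, the sum of $(n/j)^{a\gamma}$ over the multiples $j<2n$ of $L$ is at most $Cn/L$. Hence the second terms add up to at most
\begin{equation}\label{mainsum}
C\sum_{L\in\mathbb D}\frac nL\,\alpha(L/2)\min(1,L/M_n)^\gamma .
\end{equation}
Write $\alpha(L/2)=\eta_L\alpha_*(L)$, so that $\eta_L\to0$. The ratio $\alpha_*(L)/\alpha_*(M_n)$ is at most $1$ for $L\ge M_n$, and at most $C(M_n/L)^{\kappa'}$ for $L\le M_n$. By \eqref{crit}, the sum \eqref{mainsum} is bounded by
$$C\sum_{L\in\mathbb D}\eta_L\min\big\{(L/M_n)^{\gamma-1-\kappa'},\ M_n/L\big\}.$$
The weights of the $\eta_L$ have a bounded sum, and each weight tends to zero as $n\to\infty$. So this expression tends to zero.
\end{proof}

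The last lemma describes the construction behind both counterexamples. Let $\mathcal K$ be a set of positive integers, and let $\pi_k>0$, $k\in\mathcal K$, satisfy $\sum_k\pi_k\le1/2$. For $k\in\mathcal K\cup\{0\}$, let $P_k$ be a law with a density on $\R^d\times\R$, where $P_0$ is invariant under $y\mapsto-y$. For $i,j\in\mathbb Z$, take mutually independent variables
$$(X_i^{(k)},Y_i^{(k)})\sim P_k\quad(k\in\mathcal K\cup\{0\}),\qquad \xi_{j,k}\in\{-1,0,1\}\quad(k\in\mathcal K),$$
with $P(\xi_{j,k}=1)=P(\xi_{j,k}=-1)=2^{-k-1}\pi_k$.

When $\xi_{j,k}\ne0$, we say that an \emph{episode} of type $k$ starts at $j$ and covers the times $j,\dots,j+2^k-1$. A given time is covered by an episode of type $k$ with probability at most $\pi_k$, so almost surely it is covered by finitely many episodes. Among the episodes covering $i$, select the one of largest type, breaking ties by the latest start. If this episode is $(j,k)$, put
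$$Z_i=\big(X_i^{(k)},\ \xi_{j,k}Y_i^{(k)}\big).$$
If no episode covers $i$, put $Z_i=(X_i^{(0)},Y_i^{(0)})$. Finally, define
$$\Sigma_{j,k}=\sum_{i=j}^{j+2^k-1}w_i\,K\Big(\frac{x-X_i^{(k)}}{h_i}\Big)Y_i^{(k)} .$$

\begin{lmm}\label{episodes}
\textbf{(a)} The process $(Z_i)$ is strictly stationary, the law of $Z_i$ is invariant under $y\mapsto-y$, and
$$\alpha(n)\le2\sum_{k\in\mathcal K,\ 2^k>n}\pi_k .$$

\noindent\textbf{(b)} Let $n\to\infty$ along some sequence, and let $k=k(n)\in\mathcal K$ satisfy $k\to\infty$ and $2^k\le n/4$. Let $u_n>0$ be such that $P(\Sigma_{j,k}\ge u_n)\to1$ uniformly in $n/2<j\le3n/4$. The number $N'$ of episodes of type $k$ that start in this range is binomial, with mean $\mu_n\sim n2^{-k}\pi_k/4$. There is an integer-valued variable $N\le N'$ with $\E(N'-N)=o(\mu_n)$ such that, for all $z\in\R$ and $q,D>0$,
\begin{equation}\label{anti}
P\Big(|r_n^\ell(x)-z|\ge\frac{u_n\sqrt q}{2D}\Big)\ge\frac3{32}\,P(N\ge q,\ D_n\le D).
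\end{equation}
\end{lmm}

\begin{proof}
(a) Stationarity and symmetry follow from the construction. Replace all $\xi_{j,k}$ with $j\le0$ by independent copies. This produces a copy of $(Z_i)_{i\ge n}$ that is independent of $(Z_i)_{i\le0}$. The copy equals the original unless, in one of the two versions, an episode starting at some $j\le0$ covers $n$. The probability of this event is at most $2\sum_{2^k>n}\pi_k$, and it bounds $\alpha(n)$.

(b) Call an episode counted by $N'$ \emph{good} if $\Sigma_{j,k}\ge u_n$ and it meets no other episode of type at least $k$. Let $N$ be the number of good episodes. Given $\xi_{j,k}\ne0$, the probability of such a meeting is at most
$$\sum_{l\in\mathcal K,\ l\ge k}(2^l+2^k)2^{-l}\pi_l\le2\sum_{l\in\mathcal K,\ l\ge k}\pi_l\to0 .$$
Since $\Sigma_{j,k}$ is independent of $\xi_{j,k}$, it follows that $\E(N'-N)=o(\mu_n)$.

Neither $D_n$ nor the set of good episodes depends on the signs of the episodes. Condition on everything except the signs of the good ones. A good episode is selected at every time it covers, so
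$$D_n\big(r_n^\ell(x)-z\big)=R+Q,\qquad Q=\sum_{(j,k)\text{ good}}\xi_{j,k}\Sigma_{j,k},$$
where $R$ is fixed and the signs in $Q$ are independent and symmetric. Conditionally, $\E Q^2\ge Nu_n^2$ and $\E Q^4\le3(\E Q^2)^2$. By the Paley--Zygmund inequality, $|Q|\ge u_n\sqrt N/2$ with probability at least $3/16$. By symmetry, $|R+Q|\ge u_n\sqrt N/2$ with probability at least $3/32$. This gives \eqref{anti}.
\end{proof}

\section{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{suff}]
Write $r_n^\ell(x)-\bar r_n=S_n/D_n$ on $\{D_n>0\}$, where
$$S_n=\sum_{i=1}^nw_iK_i\,(m(Y_i)-\bar r_n),\qquad\E S_n=0 .$$
Let $S_n^*$ and $D_n^*$ be the same sums formed from independent copies of the $Z_i$. We first find their limits, and then transfer these limits by Lemma \ref{factor}.

Bochner's lemma states that, under H1, if $G$ is integrable and continuous at $x$, then
$$h^{-d}\int K^p\Big(\frac{x-u}h\Big)G(u)\,du\to G(x)\int K^p\qquad(h\to0,\ p=1,2).$$
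Apply it to $f$, $\varphi$ and $(V+r^2)f$. By H2, $n^{-1}\sum_{i\le n}(h_i/h_n)^s\to(1-\nu s)^{-1}$ whenever $\nu s<1$. The Toeplitz lemma then gives $\bar r_n\to r(x)$, $\Var D_n^*=O(nh_n^d)$ and
$$\frac{\E D_n}{nh_n^d}\to\frac{f(x)}{1-a(1-\ell)},\qquad\frac{\Var S_n^*}{nh_n^d}\to\frac{f(x)V(x)\int K^2}{1-a(1-2\ell)} .$$
The centred summands of $S_n^*$ are bounded by $C(1+|m(Y_i)|)$. This variable has moments of all orders, and $nh_n^d$ grows like a power of $n$, so Lindeberg's condition holds. Thus $S_n^*/\sqrt{nh_n^d}$ converges to the centred normal law with the variance displayed above. Also $D_n^*/\E D_n\to1$ in probability.

By H4(ii) and Markov's inequality, there is a constant $\delta$ such that $nP(|m(Y_1)|>\delta b_n)\to0$. Deleting the summands with $|m(Y_i)|>\delta b_n$ therefore changes $S_n$ and $S_n^*$ only on events of vanishing probability. Since $w_i\le1$, Lemma \ref{factor} applies, for each fixed $t\in\R$, to the arrays
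$$\frac{t\,w_iK_i\,(m(Y_i)-\bar r_n)\1_{\{|m(Y_i)|\le\delta b_n\}}}{\sqrt{nh_n^d}}\qquad\text{and}\qquad\frac{t\,w_iK_i}{\E D_n}.$$
Hence $S_n/\sqrt{nh_n^d}$ and $D_n/\E D_n$ have the same limits in law as their independent versions. Slutsky's lemma gives \eqref{clt}.

Suppose now that $1/(d+4)\le\nu<1/(d+2)$. The function $G=\varphi-r(x)f$ vanishes at $x$. Taylor's formula, the symmetry of $K$ and dominated convergence give
$$\E\big[K_i(m(Y_i)-r(x))\big]=\frac{h_i^{d+2}}2\Big(\sum_{p,q}\partial_p\partial_qG(x)\int v_pv_qK(v)\,dv+o(1)\Big).$$
Summing with the weights $w_i$ and dividing by $\E D_n$, we get $\bar r_n=r(x)+B_n+o(h_n^2)$. The remainder is negligible because $nh_n^{d+4}$ is bounded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{joint}]
\emph{The process.} Let $f$ be the standard Gaussian density centred at $x$. Let $g$ be the density on $\R$ proportional to $\exp(-|y|^\theta)$, or the uniform density on $[-1,1]$ if $\theta=\infty$. Let $O_k$ be the ball centred at $x$ with $f$-probability $2^{-ak/2}$, and choose $y_k$ so that $(y_k,\infty)$ has $g$-probability $2^{-ak/2}$. If $Y$ has density $g$, then for large $k$
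\begin{equation}\label{quant}
y_k\asymp k^{1/\theta},\qquad\E(Y^2\mid Y>y_k)\le Cy_k^2,\qquad\E(Y^2\mid Y\le y_k)\le C .
\end{equation}

Take $P_0=f\otimes g$. Under $P_k$, let $X$ have density $f$. Given $X$, let $Y$ have density $g$ conditioned on $(y_k,\infty)$ if $X\in O_k$, and conditioned on $(-\infty,y_k]$ otherwise. The marginal densities of $P_k$ are then $f$ and $g$. Use the construction above with an infinite set $\mathcal K\subset[k_0,\infty)$ and with $0<\pi_k\le\alpha_*(2^k)$. Here $k_0$ is large enough for \eqref{quant} and $\sum_k\pi_k\le1/2$ to hold.

Conditionally on the $\xi_{j,k}$, the $X_i$ are i.i.d.\ with density $f$. Since $g$ is symmetric, the $Y_i$ are likewise i.i.d.\ with density $g$. This proves (a), H3(ii) and H4(ii), and it shows that the design is independent of the $\xi_{j,k}$. By Lemma \ref{episodes}(a), $r\equiv0$, so H3(i) holds.

The function $V$ is a mixture of the conditional second moments under $P_0$ and under the $P_k$, in which $P_k$ has weight at most $\pi_k$. Each of these functions is constant and positive near $x$, and the one belonging to $P_k$ is bounded by $Ck^{2/\theta}$. The series converges uniformly, which gives H4(i).

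\emph{The effect of one episode.} Let $k=k(n)\in\mathcal K$ satisfy $M_n\le2^k\le n/4$. Then $y_k\asymp b_n$ and $2^kn^{-a}\to\infty$. The radius of $O_k$ is at least $cn^{-\nu/2}$. Hence, uniformly in $n/2<i\le n$,
$$w_i\ge c,\qquad\E K_i\asymp n^{-a},\qquad\E[K_i;X_i\notin O_k]=o(n^{-a}).$$
With \eqref{quant}, this gives for $n/2<j\le3n/4$
$$\E\Sigma_{j,k}\ge c\,2^kn^{-a}b_n,\qquad\Var\,\Sigma_{j,k}\le C\,2^kn^{-a}b_n^2 .$$
By Chebyshev's inequality, Lemma \ref{episodes}(b) applies with $u_n=c\,2^kn^{-a}b_n=c\,2^kT_n/M_n$, for a smaller $c$.

By \eqref{crit}, $\mu_n$ is bounded. The design is i.i.d.\ and independent of $N'$. So, for large $n$,
\begin{align*}
P(N\ge1,\ D_n\le2\E D_n)&\ge P(N'\ge1)\,P(D_n\le2\E D_n)-\E(N'-N)\\
&\ge(1-e^{-\mu_n})(1-o(1))-o(\mu_n)\ \ge\ c\mu_n .
\end{align*}
Apply \eqref{anti} with $q=1$ and $D=2\E D_n\asymp T_n^2$. For large $n$ we obtain
\begin{equation}\label{low}
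P\Big(\sqrt{nh_n^d}\,|r_n^\ell(x)-z_n|\ge c_1\frac{2^k}{M_n}\Big)\ge c_2\,n2^{-k}\pi_k .
\end{equation}
The constants $c_1\in(0,1]$ and $c_2>0$ do not depend on $\ell$, $(z_n)$ or the sequence $k(n)$.

\emph{Conclusion.} Take $\pi_k=\alpha_*(2^k)$, and let $\mathcal K$ consist of all $k\ge k_0$. Since $\alpha_*(2^{k+1})\le2^{-\kappa_*}\alpha_*(2^k)$, Lemma \ref{episodes}(a) gives (b). Given $t\ge1$, define $k(n)$ by
\begin{equation}\label{kn}
tM_n/c_1\le2^{k(n)}<2tM_n/c_1 .
\end{equation}
By \eqref{crit}, $n2^{-k}\pi_k\ge ct^{-1-\kappa_*}=ct^{-2/(1+a)}$ for large $n$, where $c$ does not depend on $t$. So \eqref{low} gives (c).

For the last assertion, note that $\bar\alpha$ is nonincreasing and that $\alpha_*(2^k)\le C\alpha_*(2^{k+1})$. Hence, for some $c_3>0$, the set
$$\mathcal K=\{k\ge k_0:\ \bar\alpha(2^k)\ge c_3\alpha_*(2^k)\}$$
is infinite. Use this set, again with $\pi_k=\alpha_*(2^k)$. If $k_1$ is its least element with $2^{k_1}>n$, then
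$$\alpha(n)\le C\alpha_*(2^{k_1})\le C\bar\alpha(2^{k_1})\le C\bar\alpha(n).$$
Since $M_n\to\infty$ and $M_{n+1}/M_n\to1$, the sequence $k(n)$ in \eqref{kn} takes every large integer value. It therefore lies in $\mathcal K$ for infinitely many $n$, and \eqref{low} applies along these $n$.
\end{proof}

\noindent\textbf{Remark.} In this construction take $\theta=\infty$ and $\pi_k=2^{-k\kappa}$ for all $k\ge k_0$, with $\kappa_*<\kappa<1-a$. Then Theorem \ref{suff} applies. Yet \eqref{low}, with $n/8<2^k\le n/4$ and $z_n=\E r_n^\ell(x)$, gives
$$nh_n^d\,\Var\,r_n^\ell(x)\ge c\,n^{1-a-\kappa}\to\infty .$$
The central limit theorem thus holds in a range where the variance can have the wrong order.

\begin{proof}[Proof of Theorem \ref{design}]
Let $f$ be the same Gaussian density, and let $A$ be a large constant. Let $R_k$ be the shell between the balls centred at $x$ of volumes $2^{-k}$ and $2^{1-k}$. These shells are disjoint, and $R_k$ has volume $2^{-k}$. For all $k\ge k_0$, where $k_0$ will depend on $A$, put
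$$\pi_k=A2^{-k\rho_*},\qquad\delta_k=2^{k(\rho_*/2-1)}\le1,\qquad f_k=(1-\delta_k)f+2^{k\rho_*/2}\1_{R_k}.$$
Each $f_k$ is a probability density. Take $k_0$ so large that $\sum_k\pi_k\le1/2$. Let $\pi_k'\le\pi_k$ be the probability that the episode selected at a given time has type $k$, and let $\pi_0'=1-\sum_k\pi_k'\ge1/2$. Define
$$f_0=\frac1{\pi_0'}\Big(f-\sum_{k\ge k_0}\pi_k'f_k\Big).$$
Then $f_0\le2f$ and $\pi_0'f_0\ge f/2-A2^{-k_0\rho_*/2}\1_{\bigcup_{k\ge k_0}R_k}$. So $f_0$ is a probability density if $k_0$ is large.

Let $P_0$ be the product of $f_0$ and the uniform law on $[-1,1]$. For $k\ge k_0$, let $P_k$ be the product of $f_k$ and the uniform law on $[0,1]$. In the resulting process, $X_1$ has density $f$, and $Y_1$ is uniform on $[-1,1]$ and independent of $X_1$. Hence H3(i) and H4 hold, $\bar r_n=0$, and the variance in \eqref{clt} does not depend on $A$. Lemma \ref{episodes}(a) gives $\alpha(n)=O(n^{-\rho_*})$.

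To check H3(ii), let $I_{i,k}$ be the indicator that an episode of type $k$ covers $i$. Given the episodes, the $X_i$ are independent, and the density of $X_i$ at $u$ is at most
$$2\|f\|_\infty+\sum_k2^{k\rho_*/2}\1_{R_k}(u)\,I_{i,k}.$$
For each $u$, at most one value of $k$ contributes to this sum, and that term has second moment at most $2^{k\rho_*}\pi_k=A$. By the Cauchy--Schwarz inequality, all the pair densities are bounded by $(2\|f\|_\infty+\sqrt A)^2$.

From now on, constants do not depend on $A$ or $\ell$. Let $O$ be a ball centred at the origin on which $K\ge c$. Let $k=k(n)$ be the least integer with $R_k\subset x+h_nO$, so that $2^k\asymp n^a$. For $n/2<j\le3n/4$ and large $n$,
$$\Sigma_{j,k}\ge c\sum_{i=j}^{j+2^k-1}\1\{X_i^{(k)}\in R_k,\ Y_i^{(k)}\ge1/2\}.$$
The last sum is binomial, with mean at least $2^k\delta_k/2=2^{k\rho_*/2}/2\to\infty$. So Lemma \ref{episodes}(b) applies with $u_n=c\,2^{k\rho_*/2}$. Since $a(1+\rho_*)\le1$, we have for large $n$
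$$\mu_n\ge cAn2^{-k(1+\rho_*)}\ge cA,\qquad u_n^2\mu_n\ge cAn2^{-k}\ge cAT_n^2 .$$

If $A$ is large, Chebyshev's inequality gives $P(N'<\mu_n/2)\le1/4$. Markov's inequality gives $P(N'-N>\mu_n/4)\to0$ and $P(D_n>4\E D_n)\le1/4$. Apply \eqref{anti} with $q=\mu_n/4$ and $D=4\E D_n\asymp T_n^2$. This yields
$$\liminf_{n\to\infty}P\Big(\sqrt{nh_n^d}\,|r_n^\ell(x)|\ge c\sqrt A\Big)\ge\frac3{64}.$$
The variance in \eqref{clt} is bounded over $\ell\in[0,1]$. For $A$ large enough, the last display therefore contradicts \eqref{clt} for every $\ell$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Sufficiency in both parts follows from Theorem \ref{suff}. Necessity in (a) follows from Theorem \ref{joint}, where $\alpha_X\equiv0$. In (b), if $\kappa\le\kappa_*$ we use Theorem \ref{joint}, since $\alpha_*(k)\le k^{-\kappa}$. If $\rho\le\rho_*$ we use Theorem \ref{design}, since $\alpha_X\le\alpha$ and $\kappa\le\rho\le\rho_*$.
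\end{proof}

\begin{proof}[Proof of Proposition \ref{minimax}]
We compare two processes, in both of which an i.i.d.\ Gaussian design is independent of the responses. In the first, the $Y_i$ are i.i.d.\ uniform on $[-1,1]$, so $r\equiv0$. In the second, episodes of length $L=\lfloor n^{1/(1+\kappa)}\rfloor$ start independently at each time with probability $1/(4n)$. Given the episodes, the $Y_i$ are independent, uniform on $[0,1]$ at covered times and uniform on $[-1,1]$ at other times.

For the second process, the coupling in Lemma \ref{episodes}(a) gives $\alpha(k)=0$ for $k\ge L$, and $\alpha(k)\le L/n\le L^{-\kappa}\le k^{-\kappa}$ for $k<L$. Its regression function is the constant
$$r_1=\frac12\Big[1-\Big(1-\frac1{4n}\Big)^L\Big]\ge\frac L{16n}\ge\frac{n^{-\kappa/(1+\kappa)}}{32}.$$
With probability at least $1/2$ no episode meets $\{1,\dots,n\}$, and on that event the sample has the same law as under the first process.

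If $P(|\hat r|\ge r_1/2)\ge1/3$ under the first process, we are done. Otherwise $P(|\hat r|<r_1/2)\ge1/3$ under the second process, and on this event $|\hat r-r_1|>r_1/2$.
\end{proof}

\begin{thebibliography}{00}

\bibitem{AL} Ahmad, I. and Lin, P.E. (1976). Nonparametric sequential estimation of a multiple regression function. {\it Bull. Math. Statist.} 17, 63--75.

\bibitem{Am1} Amiri, A. (2012). Recursive regression estimators with application to nonparametric prediction. {\it J. Nonparametr. Stat.} 24, 169--186.

\bibitem{Am2} Amiri, A. (2012). Asymptotic normality of recursive estimators under strong mixing conditions. arXiv:1211.5767.

\bibitem{BMP} Bosq, D., Merlev\`ede, F. and Peligrad, M. (1999). Asymptotic normality for density kernel estimators in discrete and continuous time. {\it J. Multivariate Anal.} 68, 78--95.

\bibitem{CM} Cs\"org\H{o}, S. and Mielniczuk, J. (1999). Random-design regression under long-range dependent errors. {\it Bernoulli} 5, 209--224.

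\bibitem{Dav} Davydov, Yu.A. (1973). Mixing conditions for Markov chains. {\it Theory Probab. Appl.} 18, 312--328.

\bibitem{DW} Devroye, L. and Wagner, T.J. (1980). On the $L^1$ convergence of kernel estimators of regression functions with applications in discrimination. {\it Z. Wahrsch. Verw. Gebiete} 51, 15--25.

\bibitem{DMR} Doukhan, P., Massart, P. and Rio, E. (1994). The functional central limit theorem for strongly mixing processes. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} 30, 63--82.

\bibitem{EM} El Machkouri, M. (2010). Asymptotic normality of the Parzen--Rosenblatt density estimator for strongly mixing random fields. arXiv:1008.1342.

\bibitem{JS} Johannes, J. and Subba Rao, S. (2007). Nonparametric estimation for dependent data with an application to panel time series. arXiv:0706.3923.

\bibitem{KL} Kulik, R. and Lorek, P. (2011). Some results on random design regression with long memory errors and predictors. arXiv:1102.4372.

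\bibitem{MW} Mielniczuk, J. and Wu, W.B. (2004). On random-design model with dependent errors. {\it Statist. Sinica} 14, 1105--1126.

\bibitem{Rio1} Rio, E. (1993). Covariance inequalities for strongly mixing processes. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} 29, 587--597.

\bibitem{Rio2} Rio, E. (1995). About the Lindeberg method for strongly mixing sequences. {\it ESAIM Probab. Statist.} 1, 35--61.

\bibitem{Rob} Robinson, P.M. (1983). Nonparametric estimators for time series. {\it J. Time Ser. Anal.} 4, 185--207.

\bibitem{RT} Roussas, G.G. and Tran, L.T. (1992). Asymptotic normality of the recursive kernel regression estimate under dependence conditions. {\it Ann. Statist.} 20, 98--120.

\bibitem{SZ} Schafgans, M. and Zinde-Walsh, V. (2026). Multivariate kernel regression in vector and product metric spaces. arXiv:2601.03750.

\bibitem{TL} Taqqu, M.S. and Levy, J.B. (1986). Using renewal processes to generate long-range dependence and high variability. In {\it Dependence in Probability and Statistics}, Birkh\"auser, 73--89.

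\bibitem{VR} Volkonskii, V.A. and Rozanov, Yu.A. (1959). Some limit theorems for random functions I. {\it Theory Probab. Appl.} 4, 178--197.

\end{thebibliography}

\end{document}
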